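\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathbf e}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}

\title{Minimax optimal recovery of additive functional graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

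\begin{abstract}
We study exact recovery of the graph in the additive functional graphical model of Solea and Dette. Let there be $p$ curves, let every edge have strength at least $b$, and let the dependence be carried, up to a small tail, by $m$ scores per curve and resolved by $k$ spline functions per score. We show that $(m\sqrt{k\log p}+\log p)/b^2$ observations are necessary, even if the eigenfunctions are known. Up to an explicit remainder, the same number is sufficient when they are unknown. The target is the graph of the untruncated model. The irrepresentable condition is replaced by a sparse eigenvalue condition, and no spacing of the covariance eigenvalues is required. For components with H\"older smoothness $d>1/2$ and decay exponent $\gamma>0$ in the score indices, the minimax sample size is of order $b^{-2-1/\gamma-1/(2d)}\sqrt{\log p}$, provided that the degree and $\log p$ are at most a small power of $1/b$.
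\end{abstract}

\section{Introduction}

Undirected graphs summarize the dependence among many variables, and a common way to learn them is to regress each variable on the others. Meinshausen and B\"uhlmann (2006) did this with the lasso for Gaussian vectors. Voorman et al.\ (2014) allowed the regressions to be additive.

When every vertex carries a curve, the Gaussian theory is the most developed. Qiao et al.\ (2019) penalized the precision matrix of finitely many principal component scores, while Zhao et al.\ (2024) and Waghmare et al.\ (2025) treated infinite-dimensional processes. Without Gaussianity, Li and Solea (2018) and Lee et al.\ (2023) estimated graphs defined by additive conditional independence, and Kim and Li (2026) used nonlinear dimension reduction. Li et al.\ (2026) proposed an exponential family with a known Gaussian reference measure. They obtained minimax rates for estimating its interaction operators, together with a sufficient condition for graph recovery that requires edges stronger than the estimation error.

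The additive functional graphical model (AFGM) is due to Solea and Dette (2022), cited below as SD, with the numbering of their arXiv version. In it, the conditional mean of each score is a sum of smooth functions of the scores of the other curves. Their Theorem 4.1 shows that a group lasso recovers the graph formed by the first $m$ scores, and it is the only recovery guarantee for this model that we know of. It assumes an irrepresentable condition and well-spaced eigenvalues decaying like $r^{-\beta}$, $\beta>1$. Let $k$ be the number of splines, $d$ the smoothness, $s$ the size of a neighbourhood and $b$ the strength of its weakest edge. Even for the best admissible penalty, their bound is informative only if
\begin{equation}\label{SD}
n\gtrsim s^6m^{4+3\beta}k^4b^{-4}\log p,\qquad k^d\gtrsim s^{7/2}m^{3/2}b^{-2}.
\end{equation}
In particular, $m$ must grow more slowly than $n^{1/7}$. SD leave open whether the untruncated model admits similar guarantees.

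In this paper we answer that question and determine the sample size that the problem requires. With $R$ bounding the aggregated H\"older norm of the components, it is
\begin{equation}\label{rate}
\frac{m\sqrt{k\log p}+\log p}{b^2},\qquad k\asymp (R/b)^{1/d}.
\end{equation}
Theorem \ref{lower} shows that \eqref{rate} is always necessary. Theorem \ref{upper} shows that it is sufficient up to a remainder. For fixed $R$, the remainder is negligible for every $d>1/2$, every $\beta>1$ and every $m$, as long as $s$ and $\log p$ are at most a small power of $1/b$. For example, for one score per curve, bounded degree and $d=2$, the requirement $b^{-8}\log p$ in \eqref{SD} becomes $b^{-9/4}\sqrt{\log p}$. In general, $m$ may be nearly as large as $n$.

The proofs have three parts. First, the scores in the AFGM are independent and bounded, which allows them to be estimated more accurately than principal components can do. We run the FastICA iteration of Hyv\"arinen (1999) with a contrast that shrinks towards the edge of the support. The use of supports to separate bounded sources goes back at least to Pham (2000) and Vrins et al.\ (2007), and Auddy and Yuan (2025) study independent components in high dimension. What we need, and prove, is an operator norm bound for a growing number of sources among infinitely many.

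Second, a block of $m^2k$ coefficients can be detected long before it can be estimated. For scalar additive models this is known from Gayraud and Ingster (2012), Wahl (2014) and Butucea and Stepanova (2017). We exploit it by inserting cross-fitted quadratic statistics into hard thresholding pursuit (Foucart, 2011), with an enlarged support as in Jain et al.\ (2014).

Third, a lower bound needs joint laws whose conditional means are nonlinear and additive and whose scores are independent within each curve. Zhao et al.\ (2024) remarked that it is unclear which laws have such conditional means. We build examples from the matching polynomial of Heilmann and Lieb (1972).

Section 2 recalls the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 lists what remains open. The proofs are in the Appendix.

\section{Additive functional graphical models}

Let $X=(X^1,\dots,X^p)$, $p\ge2$, consist of centred random elements of $L^2([0,1])$ with Karhunen--Lo\`eve expansions
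\[
X^i=\sum_{r\ge1}\sqrt{\lambda^i_r}\,\xi^i_r\phi^i_r,\qquad \lambda_1^i\ge\lambda^i_2\ge\cdots .
\]
The scores $\xi^i_r$ have mean zero and variance one. We write $X^{-i}$ for the curves other than $X^i$.

\begin{definition}[SD]
The vector $X$ follows the additive model if there are functions $f^{ij}_{qr}$ with $Ef^{ij}_{qr}(\xi^j_r)=0$ such that, in $L^2$,
\begin{equation}\label{model}
E[\xi^i_q\mid X^{-i}]=\sum_{j\ne i}\sum_{r\ge1}f^{ij}_{qr}(\xi^j_r)\qquad\text{for all }i,q.
\end{equation}
\end{definition}

Put $\|f^{ij}_{qr}\|_P^2=Ef^{ij}_{qr}(\xi^j_r)^2$ and $b_{ij}^2=\sum_{q,r\ge1}\|f^{ij}_{qr}\|_P^2$. The neighbourhoods and the edge set are
\[
N^i=\{j\neq i:b_{ij}>0\},\qquad \mathsf E=\{(i,j):j\in N^i\text{ or }i\in N^j\}.
\]
As in SD, the target is thus the graph of the non-zero components. It is the conditional independence graph whenever conditional dependence is visible in the conditional means.

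The theorem of SD concerns instead the truncated model
\begin{equation}\label{trunc}
E[\xi^i_q\mid \xi^j_r:\ j\ne i,\ r\le m]=\sum_{j\ne i}\sum_{r\le m}f^{ij}_{qr}(\xi^j_r),\qquad q\le m.
\end{equation}
We denote by $\mathsf E_m$ the edge set obtained when only the indices $q,r\le m$ are counted.

\section{Estimation and computation}

We observe $n$ independent copies of $X$ and split them into three equal parts. The first part is used to estimate the scores, which take values in a known interval $[-A,A]$. The other two are used to select the edges.

Intercepts are removed by differencing. Given $2n'$ copies of a random vector $U$, the bold letter $\mathbf U$ denotes the matrix with rows $(U_{2u-1}-U_{2u})^\top/\sqrt{2n'}$, $u\le n'$. Then $\mathbf U^\top\mathbf U'$ is unbiased for $\cov(U,U')$.

The procedure uses an accuracy $\rho$ and a number of knots $k$, both specified in Section 4. It also uses constants $c_0,C_0,\rho_0,\zeta$ and $\kappa_1$. Steps 1 and 2 are carried out for each curve separately, and we drop its index. Set
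\[
M=\lceil m\rho^{-1/(2\beta)}\rceil,\qquad t_*=\lceil\log_2(2m/\rho)\rceil .
\]
Divide the first part into one block of size $n_0\asymp n$ and $2t_*$ blocks of even size $n_1\asymp n/t_*$.

\paragraph{Step 1 (pilot directions).}
Let $\hat\Sigma=n_0^{-1}\sum_uX_u\otimes X_u$ be computed on the large block. Let $(\hat\lambda_r,\hat\phi_r)$ be its eigenpairs and $V=\operatorname{span}(\hat\phi_1,\dots,\hat\phi_M)$. We consider two choices of pilot.
\begin{itemize}
\item[(a)] With $d_0$ from Assumption \ref{A1}, let $\mathcal C$ be the set of $v\in V$ such that
\[
\ip{v}{\hat\Sigma v}=1,\qquad\|v\|^2<4m^\beta/d_0,\qquad n_0^{-1}\sum_u(|\ip v{X_u}|-A)_+<\zeta .
\]
Take a maximal subset of $\mathcal C$ whose distinct elements satisfy $|\ip v{\hat\Sigma v'}|<1/2$.
\item[(b)] Take $\hat\phi_r/\hat\lambda_r^{1/2}$, $r\le m$.
\end{itemize}

\paragraph{Step 2 (refinement).}
Fix a non-decreasing $C^2$ function $\psi_0$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $t=0,\dots,t_*-1$ put
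\[
\rho_t=\max(2^{-t}\rho_0,\rho),\qquad h=C_0\rho_t,\qquad \psi(y)=\psi_0((y-A)/h),
\]
and update each direction $v$ using two fresh blocks. On the first, let $\hat g\in V$ be the least squares slope of $\psi(\ip vX)$ on $X$, computed from differences. Let $\hat\mu$ be the average of $\psi'(\ip vX)$, and put $v'=v-\hat g/\hat\mu$. On the second block, let $\hat z$ be the $\lceil c_0\rho_tn_1\rceil$th largest value of $\ip{v'}X$. Replace $v$ by $Av'/\hat z$.

The final directions for curve $j$ define the vector of estimated scores $\hat\xi^j=(\ip v{X^j})_v$.

\paragraph{Step 3 (selection).}
Consider the splines of degree $\lceil d\rceil$ on $k$ equal subintervals of $[-A,A]$ that have integral zero. Take a basis of this space that is orthonormal for Lebesgue measure, and extend its elements continuously by constants outside $[-A,A]$. Let $Z_j$ list the basis functions evaluated at all coordinates of $\hat\xi^j$.

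Fix a node $i$ and put $Y=\hat\xi^i$. For a set $S\not\ni i$, let $\hat B^S=(\bZ_S^\top\bZ_S)^{-1}\bZ_S^\top\bY$ and
\[
\hat U_j(S)=\begin{cases}\hat B^S_j,&j\in S,\\ \kappa_1^{-1}\bZ_j^\top(\bY-\bZ_S\hat B^S),&j\notin S\cup\{i\}.\end{cases}
\]
Compute these matrices on the second and on the third part of the sample. Let $T_j(S)$ be the Frobenius inner product of the two versions, and set
\[
\tau=b^2/(4\kappa_1^5),\qquad \bar s=\lceil5\kappa_1^6\rceil s .
\]
Start from $S=\emptyset$ and replace $S$ by $\{j:T_j(S)>\tau\}$, keeping only the $\bar s$ largest values if there are more. After $\lceil C\log(2/b)\rceil$ iterations call the result $\hat N^i$, and put
\[
\hat{\mathsf E}=\{(i,j):j\in\hat N^i\text{ or }i\in\hat N^j\}.
\]

With pilot (b), the procedure takes polynomial time once the inner products of the curves are available. Pilot (a) requires a search over $V$. If an inverse does not exist, the output is arbitrary.

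\section{Statistical guarantees}

Throughout, $m,s\ge1$ are integers, $R\ge1$, $0<b\le1$ and $d>1/2$. The letters $c,C$ denote positive constants depending only on $d$ and on the constants $\beta,d_0,d_1,d_2,A,\kappa,\sigma,\theta$ below. We write $\|\cdot\|_{(d)}$ for the H\"older norm of order $d$ on $[-A,A]$. It is the sum of the sup norms of the derivatives up to order $\lceil d\rceil-1$ and the H\"older constant of the last one, with exponent $d-\lceil d\rceil+1$.

\begin{assumption}\label{A1}
For some $\beta>1$, we have $d_0r^{-\beta}\le\lambda^i_r\le d_1r^{-\beta}$ for all $i,r$.
\end{assumption}

Eigenvalues may be repeated. The spacing condition of SD,
\begin{equation}\label{gap}
\lambda^i_r-\lambda^i_{r+1}\ge d_2^{-1}r^{-1-\beta},
\end{equation}
is needed only for pilot (b).

\begin{assumption}\label{A2}
For each $i$, the scores $\xi^i_1,\xi^i_2,\dots$ are independent. Their densities lie between $1/\kappa$ and $\kappa$ on $[-A,A]$ and vanish outside it.
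\end{assumption}

SD also take the scores independent and bounded, with the density of the first $m$ bounded away from zero and infinity. We impose this for all indices. We use $[-A,A]$ with $A>1$ because a density on $[-1,1]$ cannot have variance one.

\begin{assumption}\label{A3}
Model \eqref{model} holds, and the errors $\epsilon^i_q=\xi^i_q-E[\xi^i_q\mid X^{-i}]$ satisfy
\[
E[\exp\ip a{\epsilon^i}\mid X^{-i}]\le\exp(\sigma^2\|a\|^2/2)
\]
for every finitely supported sequence $a$.
\end{assumption}

\begin{assumption}\label{A4}
For each $i$ we have $|N^i|\le s$ and $b_{ij}\ge b$ for $j\in N^i$. Moreover,
\[
\sum_jb_{ij}^2\le\theta^2,\qquad
\sum_j\sum_{q,r\le m}\|f^{ij}_{qr}\|_{(d)}^2\le R^2,\qquad
\sum_j\sum_{q\vee r>m}\|f^{ij}_{qr}\|_P^2\le\delta^2b^2,
\]
where $\delta$ is the small constant provided by Theorem \ref{upper}.
\end{assumption}

The last inequality says how large $m$ has to be. We may and do assume $s\le\theta^2/b^2$. From now on $\kappa_1=2\kappa^2$.

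\begin{assumption}\label{A5}
For $|S|\le3\bar s$ and square integrable additive functions $g_j=\sum_rg_{jr}(\xi^j_r)$,
\[
\kappa^{-1}\sum_{j\in S}\var(g_j)\le\var\Big(\sum_{j\in S}g_j\Big)\le\kappa\sum_{j\in S}\var(g_j).
\]
\end{assumption}

This is the usual sparse eigenvalue condition for additive models; compare Wahl (2014). Let $\mathcal P$ be the class of laws satisfying Assumptions \ref{A1}--\ref{A5}. Define
\begin{equation}\label{tuning}
k=\Big\lceil\Big(\frac R{\delta b}\Big)^{1/d}\Big\rceil,\qquad K=k+\frac{R^{1/d}}b,\qquad\rho=\frac\delta{\sqrt sK},\qquad\vartheta=1+\frac1{2\beta}<\frac32 .
\end{equation}
Let $\ell\ge\log(3p)$ be arbitrary and put $L=\ell+\log n$.

\begin{theorem}\label{upper}
There are constants $\delta,C>0$, and a choice of the constants in Section 3, for which the following holds. If
\begin{equation}\label{nbound}
n\ge C\,\frac{m\sqrt{k\ell}+\ell}{b^2}+CmL\Big\{sk\Big(s+\frac1b\Big)+(\sqrt sK)^{\vartheta}\log(2msK)\Big\},
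\end{equation}
then the estimator with pilot (a) satisfies
\[
\sup_{P\in\mathcal P}P(\hat{\mathsf E}\ne\mathsf E)\le e^{-\ell}.
\]
If in addition \eqref{gap} holds and $n\ge Cm^2L$, the same is true with pilot (b).
\end{theorem}

The first term of \eqref{nbound} cannot be improved.

\begin{theorem}\label{lower}
Let $A>1$ and $\theta\ge1$, and let $\kappa,\sigma$ be sufficiently large in terms of $A$. There is $c>0$ such that, if $b\le c$ and
\[
n\le c\,\frac{m\sqrt{k\log p}+\log p}{b^2},
\]
then every estimator $\tilde{\mathsf E}$ has $\sup_{P\in\mathcal P}P(\tilde{\mathsf E}\ne\mathsf E)\ge2/5$.

This remains true if the eigenpairs are fixed and known and we restrict to laws with the following properties: the conditional independence graph equals $\mathsf E$ and has at most one edge, of strength $b$; all components satisfy $\|f^{ij}_{qr}\|_{(d)}\le R/m$; and $f^{ij}_{qr}=0$ for $q\vee r>m$.
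\end{theorem}

In the next two corollaries the constants are as in Theorem \ref{lower}. The first concerns the infinite expansion. Fix $\gamma>0$ and $R\ge2$. Let $\mathcal P_\gamma$ be defined like $\mathcal P$, with the three displayed inequalities of Assumption \ref{A4} replaced by
\[
\sum_j\sum_{q,r\ge1}\Big\{\|f^{ij}_{qr}\|_{(d)}^2+(q\vee r)^{2\gamma}\|f^{ij}_{qr}\|_P^2\Big\}\le R^2 .
\]
Let $n^*$ be the smallest sample size for which some estimator errs with probability at most $1/3$ throughout $\mathcal P_\gamma$.

\begin{corollary}\label{cor1}
There is $a=a(d)>0$ such that, for all small $b$ and $s+\log p\le b^{-a}$,
\begin{equation}\label{nstar}
n^*\asymp b^{-2-1/\gamma-1/(2d)}\sqrt{\log p}+b^{-2}\log p ,
\end{equation}
with constants that may also depend on $\gamma$ and $R$. Under \eqref{gap} and for $\gamma\ge1/2$, this order is attained in polynomial time. If $s$ is bounded and $1/\gamma+\max\{1/d,1/(2\beta)\}<1$, then \eqref{nstar} holds for every $p\ge2$.
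\end{corollary}

The second corollary uses the scaling of SD. There $m\asymp n^\alpha$ and each component lies in a fixed H\"older ball, which corresponds to $R\asymp m$.

\begin{corollary}\label{cor2}
Let $m\asymp n^\alpha$, $R\asymp m$, $s=O(1)$, $\log p=n^{o(1)}$ and
\[
0\le\alpha<\min\Big\{\frac{2d-1}{2d+2},\ \frac{2d(d+1)}{2d^2+11d+3}\Big\}.
\]
Put $b_n=m\{\sqrt{\log p}/(mn)\}^{2d/(4d+1)}$. For large $n$, the error probability of $\hat{\mathsf E}$ is at most $1/(3p)$ on $\mathcal P$ if $b=Cb_n$. If $b=cb_n$, every estimator has maximal error probability at least $2/5$.
\end{corollary}

The bound on $\alpha$ is $1/4$ for $d=1$ and tends to $1$ as $d\to\infty$. If instead $R,b,s$ are fixed, \eqref{nbound} reads $n\gtrsim mL\log(2m)$, so every $\alpha<1$ is allowed when $\log p=n^{o(1)}$. Theorem \ref{lower} excludes $\alpha>1$.

The unknown eigenfunctions enter only the remainder in \eqref{nbound}. This is due to the next result.

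\begin{proposition}\label{scores}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\rho\le c$ and $n\ge CmL\rho^{-\vartheta}\log(2m/\rho)$. For pilot (b), assume also \eqref{gap} and $n\ge Cm^2L$. With probability at least $1-e^{-\ell}/2$, the following holds for every $j$, after relabelling the directions and choosing the signs of the eigenfunctions.

There are a set $I_j$ with $\{1,\dots,m\}\subset I_j\subset\{1,\dots,\bar m\}$, where $\bar m\le Cm$, and an $I_j\times\mathbb N$ matrix $H^j$ such that, for a new observation,
\[
\hat\xi^j=\xi^j_{I_j}+H^j\xi^j,\qquad\|H^j\|_\op\le\rho,\qquad\|\hat\xi^j\|\le C\sqrt M .
\]
For pilot (b), $I_j=\{1,\dots,m\}$.
\end{proposition}

Up to logarithms, the accuracy is $(m/n)^{2\beta/(2\beta+1)}$, which for fixed $m$ is better than $n^{-2/3}$.

\begin{remark}
Assumption \ref{A3} is a vector version of the error condition of SD and is stronger than theirs. It holds with $\sigma=A$ if the scores of $X^i$ are conditionally independent given $X^{-i}$. Assumption \ref{A5} neither implies nor follows from the irrepresentable condition.
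\end{remark}

For this reason we also give an improvement in the setting of SD itself, which uses neither of these two assumptions and no bound on the tail. Let $\Gamma^*$ be the covariance matrix of the spline features of the true scores $\xi^j_r$, $r\le m$, in the basis of Step 3. Some such normalization is needed, since the full set of centred B-splines is linearly dependent.

\begin{proposition}\label{lasso}
Let Assumptions \ref{A1} and \ref{A2}, \eqref{gap} and \eqref{trunc} hold. Let Assumption \ref{A4} hold for the components with $q,r\le m$, without the tail inequality. Let $k\ge(sR/(\delta b))^{1/d}$. Suppose that for every node with $N=N^i\neq\emptyset$,
\[
\Lambda_{\min}(\Gamma^*_{NN})\ge C_{\min},\qquad\max_{j\notin N\cup\{i\}}\|\Gamma^*_{jN}(\Gamma^*_{NN})^{-1}\|_\op\le(1-\eta)/\sqrt{|N|}.
\]
Use pilot (b) and $\rho=\delta b/(sk\sqrt m)$. On the second part of the sample, estimate $N^i$ by the support of a minimizer of
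\[
\tfrac12\|\bY-\bZ B\|_F^2+\lambda\sum_j\|B_j\|_F,\qquad\lambda=cb/\sqrt s .
\]
Then $\mathsf E_m$ is recovered with probability at least $1-e^{-\ell}$ if
\[
n\ge Cs^{3/2}m^2k^{3/2}b^{-2}L .
\]
Here $c,\delta,C$ may also depend on $C_{\min}$ and $\eta$.
\end{proposition}

In the class of SD we have $R\lesssim m\sqrt s$. So the exponents of $s,m,k$ and $1/b$ are all smaller than in \eqref{SD}, in both inequalities.

\section{Conclusions}

In the regimes of Corollaries \ref{cor1} and \ref{cor2}, learning an AFGM costs, up to a constant, no more than locating a single edge when the scores are observed. We have not shown that the remainder in \eqref{nbound} is necessary, so the minimax order is open where it dominates, for instance for large degrees. We do not know whether the optimal order can be reached in polynomial time without \eqref{gap}, or when $m$ exceeds $\sqrt n$. The tuning depends on the parameters of the class. Finally, Proposition \ref{scores} relies on fully observed curves and on score densities that stay positive up to the edge of their support.

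\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.} 53, 477--505.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11. arXiv:1508.06660.

de Boor, C. (1978). \emph{A Practical Guide to Splines}. Springer.

Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.} 49, 2543--2563.

Gayraud, G. and Ingster, Y. (2012). Detection of sparse additive functions. \emph{Electron. J. Stat.} 6, 1409--1448.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 190--232.

Hyv\"arinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans. Neural Netw.} 10, 626--634.

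Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Adv. Neural Inf. Process. Syst.} 27.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412.

Kim, K. and Li, B. (2026). Learning functional graphs with nonlinear sufficient dimension reduction. arXiv:2601.15696.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.

Lee, K.-Y., Li, L., Li, B. and Zhao, H. (2023). Nonparametric functional graphical modeling through functional additive regression operator. \emph{J. Amer. Statist. Assoc.} 118.

Li, B. and Solea, E. (2018). A nonparametric graphical model for functional data with application to brain networks based on fMRI. \emph{J. Amer. Statist. Assoc.} 113, 1637--1655.

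Li, G., Yan, Y. and Zhang, R. (2026). Functional exponential-family graphical models: estimation, structure recovery, and minimax optimality. arXiv:2612.31809.

Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34, 1436--1462.

Pham, D.-T. (2000). Blind separation of instantaneous mixture of sources based on order statistics. \emph{IEEE Trans. Signal Process.} 48, 363--375.

Qiao, X., Guo, S. and James, G. M. (2019). Functional graphical models. \emph{J. Amer. Statist. Assoc.} 114, 211--222.

Solea, E. and Dette, H. (2022). Nonparametric and high-dimensional functional graphical models. \emph{Electron. J. Stat.} 16, 6175--6231. arXiv:2103.10568.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Voorman, A., Shojaie, A. and Witten, D. (2014). Graph estimation with joint additive models. \emph{Biometrika} 101, 85--101.

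Vrins, F., Lee, J. A. and Verleysen, M. (2007). A minimum-range approach to blind extraction of bounded sources. \emph{IEEE Trans. Neural Netw.} 18, 809--822.

Waghmare, K. G., Masak, T. and Panaretos, V. M. (2025). The functional graphical lasso. \emph{Ann. Statist.} 53.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.

Zhao, B., Zhai, P. S., Wang, Y. S. and Kolar, M. (2024). High-dimensional functional graphical model structure learning via neighborhood selection approach. \emph{Electron. J. Stat.} 18. arXiv:2105.02487.
\par\endgroup

\section{Appendix: Proofs}

\subsection{Auxiliary results}

``With high probability'' means with probability at least $1-e^{-C'L}$, where $C'$ can be made as large as we wish by enlarging other constants. At most $Cp^2n^2$ such events are used, so a union bound covers all of them. We rely on three standard tools.

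\begin{itemize}
\item[(T1)] (Koltchinskii and Lounici, 2017, Theorem 9.) Let a centred sub-Gaussian element of a separable Hilbert space have covariance with operator norm at most $v$ and trace at most $vr$. For $t\ge1$ and $n\ge r+t$, its sample covariance has operator norm error at most $Cv\sqrt{(r+t)/n}$ with probability at least $1-e^{-t}$. Bounded linear images of $X^j$ are sub-Gaussian in the required sense by Assumption \ref{A2} and Hoeffding's inequality.

\item[(T2)] (Tropp, 2012, Theorem 1.6.) Let $W_u$ be i.i.d.\ matrices with dimensions polynomial in $n$. Suppose $\|W_u\|_\op\le w$ and that $EW_uW_u^\top$ and $EW_u^\top W_u$ have norm at most $v$. With high probability, the average of $n'$ of them is within $C(\sqrt{vL/n'}+wL/n')$ of its mean. Applied to vectorized matrices, this gives the same bound in Frobenius norm, with $w\ge\|W_u\|_F$ and $v=E\|W_u\|_F^2$.

\item[(T3)] (See de Boor, 1978.) The splines of Step 3, with constants included, satisfy $\|g\|_\infty\le C\sqrt k\|g\|_2$ and $\|g'\|_2\le Ck\|g\|_2$ on $[-A,A]$. A quasi-interpolant $Q_k$ satisfies $\|f-Q_kf\|_\infty\le Ck^{-d}\|f\|_{(d)}$. Moreover, $Ck^{1-d}\|f\|_{(d)}$ bounds $\|(Q_kf)'\|_\infty$ if $d\le1$, and $\|f'-(Q_kf)'\|_\infty$ if $d>1$. The last three bounds follow by subtracting a local Taylor polynomial.
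\end{itemize}

In this subsection and the next we fix one curve and work in the closed span of its eigenfunctions. Write $\e_r$ for the unit vectors of $\ell^2$. For $a\in\ell^2$, the series $\ip a\xi$ converges in $L^2$. A function $v$ has the coefficient vector $a(v)=(\sqrt{\lambda_r}\ip v{\phi_r})_r$, so that $\ip vX=\ip{a(v)}\xi$.

\begin{lemma}\label{transfer}
Let $I$ be finite and let $H$ be an $I\times\mathbb N$ matrix whose rows have norm at most $\varrho\le1/2$. Put $y_r=\xi_r+\ip{H_r}\xi$. Let $g_r$ be Lipschitz functions whose derivatives have bounded support. Then, for $j=1,2$,
\begin{equation}\label{shift}
E|g_r(y_r)-g_r(\xi_r)|^j\le C\varrho^j\int|g_r'|^j,\qquad\sup_z|P(y_r>z)-P(\xi_r>z)|\le C\varrho,
\end{equation}
and
\begin{equation}\label{ES}
\var\sum_{r\in I}\{g_r(y_r)-g_r(\xi_r)\}\le C\|H\|_\op^2\sum_{r\in I}\int(g_r')^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_r=\sum_{t\ne r}H_{rt}\xi_t$, which is independent of $\xi_r$. Then $|y_r-\xi_r|\le A\varrho+|\Delta_r|$, and
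\[
|g_r(y_r)-g_r(\xi_r)|^j\le(A\varrho+|\Delta_r|)^j\int_0^1|g_r'(\xi_r+u(y_r-\xi_r))|^j\,du .
\]
Given the other scores, $\xi_r+u(y_r-\xi_r)$ has density at most $2\kappa$. This proves the first bound. For the second, the two events can differ only if $|\xi_r-z|\le A\varrho+|\Delta_r|$.

For \eqref{ES}, put $D_r=g_r(y_r)-g_r(\xi_r)$, with $D_r=0$ for $r\notin I$. Let $\var_t$ denote the variance in $\xi_t$ alone. By Assumption \ref{A2}, the law of $\xi_t$ satisfies a Poincar\'e inequality with constant $C$. Hence
\[
E\var_t\sum_rD_r\le2ED_t^2+CE\Big(\sum_{r\ne t}H_{rt}g_r'(y_r)\Big)^2 .
\]
Sum over $t$ and apply the Efron--Stein inequality. The first terms are bounded by \eqref{shift}, since each row of $H$ has norm at most $\|H\|_\op$. For the second terms, the off-diagonal part of $H$ has norm at most $2\|H\|_\op$, and $Eg_r'(y_r)^2\le2\kappa\int(g_r')^2$.
\end{proof}

Define $\chi(a)=E(|\ip a\xi|-A)_+$. This function is $1$-Lipschitz on $\ell^2$ and vanishes at each $\pm\e_r$.

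\begin{lemma}\label{ident}
For every $\rho_0>0$ there is $\zeta>0$, depending only on $\rho_0,A,\kappa$, with the following property. If $\|a\|=1$ and $\chi(a)\le2\zeta$, then $a$ is within $\rho_0/2$ of some $\pm\e_r$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of score laws and unit vectors $a^{(\nu)}$ with $\chi\to0$ and $\sup_\nu\|a^{(\nu)}\|_\infty<1$. Order the coordinates by decreasing modulus, so that $|a^{(\nu)}_r|\le r^{-1/2}$. Along a subsequence, each $a_r^{(\nu)}$ converges to some $a_r$. The law of each score also converges, to a standardized law with support $[-A,A]$.

By Lindeberg's theorem, $\ip{a^{(\nu)}}\xi$ converges in law to $\sum_ra_r\xi_r+(1-\|a\|^2)^{1/2}G$, where $G$ is an independent standard normal variable. Since $\chi\to0$, this limit lies in $[-A,A]$. This forces $\|a\|_2=1$ and $\|a\|_1\le1$. Hence $|a_1|=1$, a contradiction.
\end{proof}

\subsection{Rates of convergence for the estimated scores}

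Write the sample size condition of Proposition \ref{scores} as
\begin{equation}\label{C1}
n\ge C_1t_*ML/\rho .
\end{equation}
The constants are chosen in the order $c_0,C_0,\rho_0,\zeta$, followed by the upper bound on $\rho$ and by $C_1$. In this subsection $C$ does not depend on these choices. Let $\bar m=\lceil(16d_1/d_0)^{1/\beta}m\rceil$, which is at most $M$ for small $\rho$. Let $\Pi$ be the orthogonal projection of $\ell^2$ onto $a(V)$.

\begin{lemma}\label{pilot}
With high probability the following statements hold.
\begin{itemize}
\item[(i)] $\|\Pi\xi\|\le C\sqrt M$ almost surely.
\item[(ii)] $\|x-\Pi x\|\le\eta_0\|x\|$ for all $x$ supported on $\{1,\dots,\bar m\}$, where $\eta_0\le C\rho/\sqrt{C_1}$.
\item[(iii)] The pilot directions can be indexed by a set $I$, with $\{1,\dots,m\}\subset I\subset\{1,\dots,\bar m\}$, so that $a(v_r)$ is within $\rho_0$ of $\pm\e_r$.
\end{itemize}
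\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance operator of $X$, and put $\mu=M^{-\beta}$ and $\Sigma_\mu=\Sigma+\mu$. By Assumption \ref{A1}, $\sum_r\lambda_r/(\lambda_r+\mu)\le CM$. Hence $\|\Sigma_\mu^{-1/2}X\|\le C\sqrt M$, and (T1) gives
\[
\|\Sigma_\mu^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\mu^{-1/2}\|_\op\le\delta_0:=C\sqrt{ML/n}\le C\sqrt{\rho/C_1}.
\]
By the min-max principle, $\hat\lambda_M\ge c\mu$ and $\hat\lambda_{M+1}\le C\mu$. For $v\in V$ we therefore have
\[
c\mu\|v\|^2\le\ip v{\hat\Sigma v}\le2\ip v{\Sigma v}+\delta_0\mu\|v\|^2 .
\]
It follows that
\begin{equation}\label{onV}
\|\Sigma_\mu^{1/2}v\|\le C\|a(v)\|,\qquad|\ip v{\hat\Sigma v'}-\ip{a(v)}{a(v')}|\le C\delta_0\|a(v)\|\|a(v')\|
\end{equation}
for $v,v'\in V$. In particular $|\ip vX|\le C\sqrt M\|a(v)\|$, which is (i).

For (ii), let $\hat Q$ project onto $V^\perp$ and let $P$ project onto the span of $\phi_1,\dots,\phi_{\bar m}$. Since $\Sigma_\mu\preceq2(\hat\Sigma+\mu)$, we have $\|\Sigma_\mu^{1/2}\hat Q\|_\op\le C\sqrt\mu$. The operator $O=\hat Q\Sigma^{-1/2}P$ satisfies
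\[
O=\hat\Sigma\hat Q\,O\,\Sigma^{-1}P-\hat Q(\hat\Sigma-\Sigma)\Sigma^{-3/2}P .
\]
As $\mu/\lambda_{\bar m}\le C\sqrt\rho$ is small, this gives
\[
\|O\|_\op\le\tfrac12\|O\|_\op+C\sqrt\mu\,\delta_0/\lambda_{\bar m}.
\]
Therefore $\|\Sigma^{1/2}O\|_\op\le C\mu\delta_0/\lambda_{\bar m}\le C\sqrt\rho\,\delta_0$. Identify $x$ with $\sum_rx_r\phi_r$. The projection of $\Sigma^{-1/2}x$ onto $V$ has coefficient vector $x-\Sigma^{1/2}Ox$, and (ii) follows.

We prove (iii) for pilot (a). On the fixed ellipsoid $\|\Sigma_\mu^{1/2}v\|\le C$, the functions $(|\ip vX|-A)_+$ are bounded by $C\sqrt M$. By symmetrization, contraction and the bounded differences inequality, their averages are uniformly within $C\delta_0$ of $\chi(a(v))$ with high probability. By \eqref{onV} and Lemma \ref{ident}, every $v\in\mathcal C$ has $a(v)$ within $\rho_0$ of some $\pm\e_r$. Then $\|v\|^2\ge1/(4\lambda_r)$, so $r\le\bar m$.

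Conversely, let $r\le m$. The projection of $\phi_r/\sqrt{\lambda_r}$ onto $V$ has squared norm at most $m^\beta/d_0$, and its coefficient vector is within $\eta_0$ of $\e_r$. After normalization it belongs to $\mathcal C$. Finally, for $\rho_0\le1/10$, two elements of $\mathcal C$ satisfy $|\ip v{\hat\Sigma v'}|<1/2$ exactly when their indices differ. So a maximal subset contains one element for each index that occurs.

For pilot (b) we use a relative perturbation argument in the manner of Jirak and Wahl (2023). Fix $r\le m$ and let $g=\min_{t\ne r}|\lambda_t-\lambda_r|$. Let $D$ be diagonal with $D_{tt}=|\lambda_t-\lambda_r|$ for $t\ne r$ and $D_{rr}=g$. By \eqref{gap} and Assumption \ref{A1}, $\lambda_t/D_{tt}\le Cr/\max(|t-r|,1)$ for $t\le Cr$, and $\lambda_t/D_{tt}\le2\lambda_t/\lambda_r$ for larger $t$. Hence $D^{-1/2}X$ has covariance with norm at most $Cr$ and trace at most $Cr\log(2r)$. By (T1),
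\[
\delta_2:=\|D^{-1/2}(\hat\Sigma-\Sigma)D^{-1/2}\|_\op\le Cm\sqrt{L/n},
\]
which is as small as we wish. The min-max principle gives $|\hat\lambda_r-\lambda_r|\le\delta_2g$.

Put $z=D^{1/2}\hat\phi_r$. From $(\hat\lambda_r-\Sigma)\hat\phi_r=(\hat\Sigma-\Sigma)\hat\phi_r$ we get $(1-\delta_2)\|z_{-r}\|\le\delta_2\|z\|$, so $\|z_{-r}\|\le2\delta_2\sqrt g$. Since $D_{tt}\ge g$ and $\lambda_t/D_{tt}\le2\lambda_r/g$,
\[
\sum_{t\ne r}\ip{\hat\phi_r}{\phi_t}^2\le4\delta_2^2,\qquad\sum_{t\ne r}\lambda_t\ip{\hat\phi_r}{\phi_t}^2\le8\delta_2^2\lambda_r .
\]
Thus $a(\hat\phi_r/\hat\lambda_r^{1/2})$ is within $C\delta_2$ of $\pm\e_r$.
\end{proof}

Condition on the large block. Our assumptions are invariant under sign changes of the eigenfunctions, so we may take all signs in (iii) positive. For the current directions put $a_r=a(v_r)$, and let $H$ have rows $H_r=a_r-\e_r$.

\begin{lemma}\label{step}
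Suppose that $\max_r\|H_r\|\le\rho_t$ before round $t$. With high probability the updated matrix satisfies
\[
\max_r\|H_r^+\|\le\rho_t/2,\qquad\|H^+\|_\op\le(\rho_t+\|H\|_\op)/8 .
\]
\end{lemma}

\begin{proof}
Write $\bar H=\|H\|_\op$, $y_r=\ip{a_r}\xi$ and $\Psi=(\psi(y_r))_{r\in I}$. We choose $\rho_0$ so that $h\le C_0\rho_0$ is small. Note that $\int\psi'=1$ and $\int(\psi')^2+\int|\psi''|\le C/h$.

\emph{Moments.} The function $\psi'$ is supported inside $[-A,A]$, so $E\psi'(\xi_r)\in[1/\kappa,\kappa]$. By \eqref{shift} applied to $\psi'$, the quantity $\mu_r=E\psi'(y_r)$ differs from this by at most $C/C_0$. Thus $\mu_r\in[1/(2\kappa),2\kappa]$.

With $\Delta_r$ as in Lemma \ref{transfer}, the conditional mean of $\psi(y_r)$ given the other scores is at most $C(h+|\Delta_r|)$. Together with $|\xi_r|\le A$ and the Cauchy--Schwarz inequality, this gives the first two of the bounds
\begin{equation}\label{moments}
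E\psi(y_r)\le Ch,\qquad\sup_{\|x\|=1}E\psi(y_r)\ip x\xi^2\le Ch,\qquad\|\cov(\Psi)\|_\op\le C(h+\bar H)^2/h .
\end{equation}
The third follows from \eqref{ES} and the independence of the variables $\psi(\xi_r)$.

\emph{The population update.} Let $G=\cov(\Psi,\xi)$. Then $|G_{rr}|\le Ch$. For $u\ne r$ put
\[
\varphi(z)=E\psi(y_r-H_{ru}\xi_u+z).
\]
The argument has density at most $2\kappa$, so $|\varphi''|\le C/h$. Taylor expansion of $G_{ru}=E\xi_u\varphi(H_{ru}\xi_u)$ and of $\mu_r=E\varphi'(H_{ru}\xi_u)$ yields $|G_{ru}-\mu_rH_{ru}|\le CH_{ru}^2/h$. Therefore
\[
a_r-G_r/\mu_r=\gamma_r\e_r+\Theta_r,\qquad|\gamma_r-1|\le Ch,\qquad|\Theta_{ru}|\le CH_{ru}^2/h .
\]
The absolute row sums of $\Theta$ are at most $C\rho_t^2/h$, and its absolute column sums are at most $C\bar H^2/h$. By Schur's test,
\[
\|\Theta\|_\op\le C\bar H/C_0,\qquad\|\Theta_r\|\le C\rho_t/C_0 .
\]
It also follows that $\|G\|_\op\le C(h+\bar H)$ and $\|G_r\|\le Ch$.

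\emph{Sampling errors.} Put $\delta_1^2=ML/(n_1h)$, which is at most $C/C_1$ by \eqref{C1}. The estimate $\hat G$ of $G\Pi$ is an average of independent matrices $\frac12(\Psi-\Psi')(\Pi\xi-\Pi\xi')^\top$, where primes denote an independent copy. By Lemma \ref{pilot}(i) their norms are at most $CM$. By \eqref{moments}, their two second moment matrices have norms at most $CM(h+\bar H)^2/h$ and $C\bar mh$. Applying (T2) to the whole matrix and to each row, we get
\[
\|\hat G-G\Pi\|_\op\le C\delta_1(h+\bar H),\qquad\|\hat G_r-\Pi G_r\|\le C\delta_1h .
\]
Again by (T2), the estimated covariance of $\Pi\xi$ is within $C\delta_1$ of $\Pi$, and $|\hat\mu_r-\mu_r|\le C\delta_1$.

Since $a_r=\Pi a_r$, the vector $a_r'=a(v_r')$ equals $\Pi(\gamma_r\e_r+\Theta_r)$ up to these errors. With Lemma \ref{pilot}(ii) we obtain $a_r'=\gamma_r\e_r+\Theta_r'$, where
\[
\|\Theta'\|_\op\le C\{\eta_0+\bar H/C_0+\delta_1(h+\bar H)\},\qquad\|\Theta_r'\|\le C\{\eta_0+\rho_t/C_0+\delta_1h\}.
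\]
For large $C_0$, and then large $C_1$, these are at most $c_0^2(\rho_t+\bar H)$ and $c_0^2\rho_t$ respectively.

\emph{Rescaling.} Put $\pi=c_0\rho_t$ and $y=\ip{a_r'}\xi/\gamma_r$. By \eqref{shift}, the distribution functions of $y$ and $\xi_r$ differ by at most $Cc_0^2\rho_t\le\pi/2$. Hence $P(y>A)\le\pi/2$ and $P(y>A-3\kappa\pi)\ge2\pi$. By \eqref{C1}, $n_1\pi$ is a large multiple of $L$. Chernoff's inequality then gives $\hat z/\gamma_r\in[A-3\kappa\pi,A]$. So
\[
a_r^+=\{1+O(c_0\rho_t)\}(\e_r+\Theta_r'/\gamma_r).
\]
The rows of $H^+$ have norm at most $Cc_0\rho_t$, and $\|H^+\|_\op\le Cc_0(\rho_t+\bar H)$. The lemma follows for small $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{scores}]
Lemma \ref{pilot} starts the induction. Since $\rho_{t+1}\ge\rho_t/2$, Lemma \ref{step} applies in every round. Let $x_t$ be the ratio $\|H\|_\op/\rho_t$ before round $t$. Then $x_0\le\sqrt{\bar m}$ and $x_{t+1}\le(1+x_t)/4$. Thus $x_{t_*}\le1/3+4^{-t_*}\sqrt{\bar m}\le1$, while $\rho_{t_*}=\rho$. The bound on $\|\hat\xi\|$ follows from Lemma \ref{pilot}(i), because all directions lie in $V$.
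\end{proof}

\subsection{Rates of convergence for the design matrices}

Condition on the first part of the sample and on the event of Proposition \ref{scores}, whose hypothesis follows from \eqref{nbound}. From now on $c,C$ do not depend on $\delta$, except that the constant in \eqref{nbound} is large in terms of $\delta$.

Fix $i$, write $N=N^i$, and let $\Gamma$ be the covariance matrix of $(Z_j)_{j\ne i}$. For $q,r\le m$ let $g^{ij}_{qr}$ be $Q_kf^{ij}_{qr}$ minus its average over $[-A,A]$. Let $B_j$ hold the coefficients of these splines, padded with zeros. Put
\[
w=E[Y\mid X^{-i}]-\sum_{j\in N}B_j^\top Z_j,\qquad\tilde\epsilon=Y-E[Y\mid X^{-i}].
\]
With $\bW$ the difference matrix of $w$, we have $\bY=\bZ B+\bW+\tilde{\boldsymbol\epsilon}$.

\begin{lemma}\label{design}
For small $\delta$ the following statements hold for all $|S|\le3\bar s$.
\begin{itemize}
\item[(i)] The eigenvalues of $\Gamma_{SS}$ lie in $[1/\kappa_1,\kappa_1]$.
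\item[(ii)] $\|B\|_F\le C$, and $\|B_j\|_F^2\ge b^2/\kappa_1$ for $j\in N$.
\item[(iii)] With high probability, on both remaining parts of the sample,
\[
\|\bZ_S^\top\bZ_S-\Gamma_{SS}\|_\op\le C\delta,\qquad\|\bZ_S^\top\bW\|_F\le C\delta b .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_j^*$ be the features of the true scores. A spline with coefficient vector $x$, evaluated at a true score, has variance between $\|x\|^2/\kappa$ and $\kappa\|x\|^2$. By Assumptions \ref{A2} and \ref{A5}, the eigenvalues of $\cov(Z_S^*)$ lie in $[\kappa^{-2},\kappa^2]$. By \eqref{ES} and (T3),
\begin{equation}\label{features}
\|\cov(Z_j-Z_j^*)\|_\op\le Ck^2\rho^2 .
\end{equation}
Hence $\|\cov(Z_S-Z_S^*)\|_\op\le Csk^2\rho^2\le C\delta^2$, which proves (i). Statement (ii) follows from Assumption \ref{A4}, (T3) and $Rk^{-d}\le\delta b$.

Next we show that
\begin{equation}\label{deriv}
\sum_j\sum_{q,r\le m}\int\{(g^{ij}_{qr})'\}^2\le C(R^{1/d}+Rk^{1-d})^2\le Cb^2K^2 .
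\end{equation}
For $d\le1$ this is immediate from (T3). For $d>1$, apply (T3) with $k_0=\lceil R^{1/d}\rceil$ intervals to get
\[
\|f'\|_2\le Ck_0\|f\|_2+Ck_0^{1-d}\|f\|_{(d)} .
\]
Summing squares bounds $\sum\|(f^{ij}_{qr})'\|_2^2$ by $CR^{2/d}$. A second use of (T3) gives \eqref{deriv}.

Let $F=(E[\xi^i_q\mid X^{-i}])_{q\ge1}$. Then $E[Y\mid X^{-i}]=F_{I_i}+H^iF$, and $E\|F\|^2\le\kappa\theta^2$. Up to a constant vector, $w$ is the sum of four terms, whose covariances have the following traces.
\begin{itemize}
\item The term $H^iF$ contributes at most $C\rho^2$.
\item The components with $q\vee r>m$ contribute at most $\kappa\delta^2b^2$, by Assumption \ref{A5}.
\item The spline approximation errors contribute at most $CR^2k^{-2d}$, by Assumption \ref{A5}.
\item The differences $g^{ij}_{qr}(\xi^j_r)-g^{ij}_{qr}(\hat\xi^j_r)$ contribute at most $Cs\rho^2b^2K^2$, by \eqref{ES} and \eqref{deriv}.
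\end{itemize}
By \eqref{tuning}, $\tr\cov(w)\le C\delta^2b^2$. Together with (i) this gives $\|\cov(Z_S,w)\|_F\le C\delta b$.

Almost surely $\|Z_j\|^2\le Cmk$ and $\|w\|^2\le C(M+smk)$. So (T2) gives, for all $j,l$,
\begin{align}
\|\bZ_j^\top\bZ_l-\Gamma_{jl}\|_\op&\le C\sqrt{mkL/n},\label{gram}\\
\|\bZ_j^\top\bW-\cov(Z_j,w)\|_F&\le C\sqrt{mkL\tr\cov(w)/n}+C\sqrt{mk(M+smk)}\,L/n .\label{cross}
\end{align}
Since $1/b\le1/\rho$, condition \eqref{nbound} makes $n$ a large multiple of $s^2mkL+(M+smk)L/b$. The right-hand sides are therefore at most $\delta/s$ and $\delta b/\sqrt s$. Assembling the blocks proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

For $|S|\le\bar s$, let $B^S$ minimize $\ip{B-B'}{\Gamma(B-B')}$ over all $B'$ supported on $S$, and let $Q(S)$ be the minimum. Put
\[
U(S)=B^S+\kappa_1^{-1}\Gamma(B-B^S),\qquad x(S)=\|B_{N\setminus S}\|_F^2,\qquad\Delta(S)=x(S)+b^2|S\setminus N| .
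\]
The matrix $\Gamma(B-B^S)$ vanishes on $S$, so $U(S)$ is the population version of $\hat U(S)$. By Lemma \ref{design}(ii),
\begin{equation}\label{count}
b^2|N\setminus S|\le\kappa_1x(S).
\end{equation}

The next lemma holds uniformly over $S$, so the iterations can reuse the data. The union bound is affordable because its cost is proportional to the distance from $S$ to $N$.

\begin{lemma}\label{stat}
Outside an event of probability $e^{-\ell}/4$ and the exceptional events of Lemma \ref{design}, we have for all $i$ and all $|S|,|J|\le\bar s$,
\[
\Big|\sum_{j\in J}T_j(S)-\|U_J(S)\|_F^2\Big|\le C\delta\{\|U_J(S)\|_F^2+\Delta(S)+b^2|J|\}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and condition on the curves $X^{-i}$ in both remaining parts. This fixes $\bZ$ and $\bW$, and we assume the bounds of Lemma \ref{design}(iii).

We can write $\hat U_J(S)=\Lambda\bZ_{S\cup J}^\top\bY$. Here $\Lambda$ is a function of the Gram matrix on $S\cup J$, which is bounded and Lipschitz on well-conditioned matrices. Decompose $B=B_S+B_{N\setminus S}$. The first part is reproduced exactly, both in the sample and in the population. The images of the second part differ by at most $C\delta\sqrt{x(S)}$. The contribution of $\bW$ is at most $C\delta b$. Thus
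\[
\hat U_J(S)=U_J(S)+D+\Xi,\qquad\|D\|_F\le C\delta(\sqrt{x(S)}+b),
\]
where $D$ is non-random under the conditioning and $\Xi=\Lambda\bZ_{S\cup J}^\top\tilde{\boldsymbol\epsilon}$.

We have $\tilde\epsilon=\epsilon^i_{I_i}+H^i\epsilon^i$. By Assumption \ref{A3}, which extends to $a\in\ell^2$ by Fatou's lemma, $\Xi$ is a sub-Gaussian vector with variance proxy $v=C/n$. Its dimension is $\mathcal D\le C|J|m^2k$. The two versions $\Xi,\Xi'$ are independent, so for $|t|<1/v$,
\[
Ee^{t\ip\Xi{\Xi'}}\le Ee^{t^2v\|\Xi\|_F^2/2}\le(1-t^2v^2)^{-\mathcal D/2}.
\]
Hence, with probability at least $1-6e^{-z}$, we have $|\ip\Xi{\Xi'}|\le C(\sqrt{\mathcal Dz}+z)/n$, and the two terms linear in $\Xi,\Xi'$ are at most
\[
C(\|U_J(S)\|_F+\|D\|_F+\|D'\|_F)\sqrt{z/n}.
\]

Let $a=|J|+|S\triangle N|$ and take $z=C'a\ell$. There are at most $(2p)^a$ pairs $(S,J)$ with a given $a\ge1$. For large $C'$, the union over all pairs and nodes has probability at most $e^{-\ell}/4$. By the first term of \eqref{nbound},
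\[
(\sqrt{\mathcal Dz}+z)/n\le Ca(m\sqrt{k\ell}+\ell)/n\le\delta^2ab^2 .
\]
Expand the inner product that defines $\sum_{j\in J}T_j(S)$. The error is at most $C\delta\{\|U_J(S)\|_F^2+x(S)+ab^2\}$, and \eqref{count} completes the proof.
\end{proof}

We now show that each iteration contracts the potential
\[
\Phi(S)=Q(S)/\kappa_1+\tau(|S|-|N|).
\]
Fix $S$ and abbreviate $x=x(S)$ and $U=U(S)$. By Lemma \ref{design}(i),
\begin{equation}\label{Qx}
x/\kappa_1\le\|B-B^S\|_F^2/\kappa_1\le Q(S)\le\kappa_1x .
\end{equation}
By \eqref{count}, $\tau|N\setminus S|\le x/(4\kappa_1^4)$. It follows that $\Phi(S)\asymp\Delta(S)$.

For $|S'|\le\bar s$ define the gain
\[
\mathcal G(S')=\sum_{j\in S'}(\|U_j\|_F^2-\tau)-\sum_{j\in S}(\|U_j\|_F^2-\tau).
\]
Let $\hat{\mathcal G}(S')$ be the same expression with $T_j(S)$ in place of $\|U_j\|_F^2$. The next iterate $S^+$ maximizes $\hat{\mathcal G}$.

\emph{A gain lowers the potential.} Use $U_{S'}$ as a candidate in the definition of $Q(S')$. It differs from $B^S$ by $U_{S'\setminus S}-U_{S\setminus S'}$. Expanding the quadratic form and using Lemma \ref{design}(i), we get
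\[
Q(S')\le Q(S)-\kappa_1\|U_{S'\setminus S}\|_F^2+\kappa_1\|U_{S\setminus S'}\|_F^2 .
\]
Thus
\begin{equation}\label{descent}
\Phi(S')\le\Phi(S)-\mathcal G(S').
\end{equation}

\emph{A large gain is available.} We have $Q(S)=\kappa_1\ip{B_{N\setminus S}}{U_{N\setminus S}}$. So \eqref{Qx} yields
\[
\|U_{N\setminus S}\|_F^2\ge x/\kappa_1^4,\qquad\|U_{S\setminus N}\|_F^2\le\kappa_1^2x .
\]
If $|S\cup N|\le\bar s$, let $S_1=S\cup N$. Otherwise $|S\setminus N|>4\kappa_1^6s$. In that case let $S_1$ be $S\cup N$ without the $|N\setminus S|$ elements of $S\setminus N$ for which $\|U_j\|_F$ is smallest. Removing them costs at most $x/(4\kappa_1^4)$. In both cases, with $S_2=S\cap N$,
\[
\mathcal G(S_1)\ge x/(2\kappa_1^4),\qquad\mathcal G(S_2)\ge\tau|S\setminus N|-\kappa_1^2x .
\]
One of these two sets, say $S_*$, therefore has $\mathcal G(S_*)\ge c\Delta(S)$. Both satisfy $\Delta(S_*)\le\Delta(S)$.

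\emph{Gains are estimated accurately.} By \eqref{Qx} and Lemma \ref{design}(i),
\[
\|U_{S'\setminus S}\|_F^2\le Cx,\qquad\|U_{S\setminus S'}\|_F^2\le2x(S')+Cx .
\]
By \eqref{count}, $b^2|S\triangle S'|\le C\{\Delta(S)+\Delta(S')\}$. Lemma \ref{stat}, applied with $J=S'\setminus S$ and $J=S\setminus S'$, gives
\[
|\hat{\mathcal G}(S')-\mathcal G(S')|\le C\delta\{\Delta(S)+\Delta(S')\}.
\]

Combine this with \eqref{descent} and $\hat{\mathcal G}(S^+)\ge\hat{\mathcal G}(S_*)$ to obtain
\[
\Phi(S^+)\le(1-c)\Phi(S)+C\delta\{\Phi(S)+\Phi(S^+)\}.
\]
For small $\delta$ this gives $\Phi(S^+)\le(1-c/2)\Phi(S)$. Finally $\Phi(\emptyset)\le C$, while $\Phi(S)\ge cb^2$ for every $S\ne N$. So the iterate equals $N$ after $\lceil C\log(2/b)\rceil$ steps. The exceptional events have total probability at most $e^{-\ell}$. \qed

\subsection{Proof of Theorem \ref{lower}}

For an $m\times m$ real matrix $w$, define the matching polynomial
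\[
\mathcal Z(w)=\sum_{\mathcal M}\prod_{(q,r)\in\mathcal M}w_{qr}.
\]
The sum runs over all sets $\mathcal M$ of cells with no two in the same row or column, including the empty set. The next lemma follows from the vertex recursion of Heilmann and Lieb (1972).

\begin{lemma}\label{matching}
If $|w_{qr}|\le z_q/(4m)$ with $z_q\in[0,1]$, then
\[
0<\mathcal Z(w)\le\exp\Big(\sum_{q,r}w_{qr}+\sum_qz_q^2\Big).
\]
\end{lemma}

\begin{proof}
View rows and columns as the vertices of a bipartite graph. For a vertex set $W$ and $v\in W$, let $\varrho_v(W)$ be the ratio of the matching polynomials on $W$ and on $W\setminus v$. Then
\[
\varrho_v(W)=1+\sum_{u\in W\setminus v}\frac{w_{uv}}{\varrho_u(W\setminus v)} .
\]
Induction on $|W|$ shows that all ratios lie in $[1/2,3/2]$, which proves positivity.

Let $\bar z$ be the average of the $z_q$. For a column $r$, the recursion gives $|\varrho_r-1|\le\bar z/2$ and hence $|1/\varrho_r-1|\le\bar z$. For a row $q$, when all columns are present, it then gives
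\[
\varrho_q\le1+\sum_rw_{qr}+z_q\bar z/4 .
\]
Remove the rows one at a time and use $m\bar z^2\le\sum_qz_q^2$.
\end{proof}

\emph{The laws.} Since $A>1$, there is a positive symmetric step density on $[-A,A]$ with variance one. Call its law $P_0$. In this proof let $k=\lfloor c(R/b)^{1/d}\rfloor\ge1$, which has the same order as in \eqref{tuning}.

In an interval where the density is constant, place $k$ rescaled translates $\varphi_1,\dots,\varphi_k$ of a smooth bump, with disjoint supports. Choose them orthonormal in $L^2(P_0)$ and orthogonal to constants and to linear functions. For an array of signs $\omega=(\omega_{qr\nu})$ put
\[
f_{qr}=\upsilon\sum_{\nu\le k}\omega_{qr\nu}\varphi_\nu,\qquad\upsilon=\frac b{m\sqrt k},\qquad q,r\le m .
\]
Then $\sum_{q,r}\|f_{qr}\|_P^2=b^2$, $\|f_{qr}\|_\infty\le Cb/m$ and $\|f_{qr}\|_{(d)}\le Cbk^d/m\le R/m$.

Under the null law all scores are independent with law $P_0$. We write $E_0$ for expectation under it. Under an alternative, the first $m$ scores $x$ and $y$ of two chosen curves have the density
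\[
\mathcal Z_\omega(x,y)=\mathcal Z\big((x_qf_{qr}(y_r))_{q,r}\big)
\]
with respect to $P_0^{2m}$, and all other scores remain independent. For small $b$ this function is positive by Lemma \ref{matching}.

Each monomial involves distinct, centred factors in $x$, and likewise in $y$. So $x$ and $y$ both have law $P_0^m$, and
\[
E[x_q\mid y]=\sum_rf_{qr}(y_r),\qquad E[y_r\mid x]=\sum_qx_qE_0[y_rf_{qr}(y_r)]=0 .
\]
Thus Assumptions \ref{A2} and \ref{A4} and model \eqref{model} hold, with one edge of strength $b$. For centred additive functions $g=\sum_qg_q(x_q)$ and $g'=\sum_rg_r'(y_r)$,
\[
|\cov(g,g')|=\Big|\sum_{q,r}E_0[x_qg_q]\,E_0[f_{qr}g_r']\Big|\le b\sqrt{\var(g)\var(g')} .
\]
This gives Assumption \ref{A5}.

To verify Assumption \ref{A3}, note that
\[
E[e^{\ip ax}\mid y]=\mathcal Z(\bar w)\prod_qE_0e^{a_qx_q},
\]
where $\bar w_{qr}$ is the mean of $w_{qr}=x_qf_{qr}(y_r)$ when $x_q$ is exponentially tilted by $a_q$. As a function of $x_q$, the weight $w_{qr}$ is centred and bounded by $1/(4m)$. The first two derivatives of $\bar w_{qr}$ in $a_q$ are cumulants of bounded variables. Hence
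\[
|\bar w_{qr}|\le\frac{\min(1,C|a_q|)}{4m},\qquad|\bar w_{qr}-a_qE_0[x_qw_{qr}\mid y]|\le\frac{Ca_q^2}m .
\]
Lemma \ref{matching} and Hoeffding's lemma now give
\[
E[e^{\ip ax}\mid y]\le\exp\{\ip a{E[x\mid y]}+C\|a\|^2\},
\]
with $C$ depending only on $A$. Exchanging rows and columns gives the same bound for $y$ given $x$.

\emph{The second moment.} Let $\omega,\omega'$ be independent uniform sign arrays, viewed as $m\times mk$ matrices with rows indexed by $q$. Put $\Omega=\upsilon^2\omega\omega'^\top$, so that $\|\Omega\|_F\le b^2\le1/2$. Let $\mathcal L$ be the likelihood ratio of $n$ observations for one pair of curves, averaged over $\omega$. Then
\[
E_0\mathcal L^2=E_{\omega,\omega'}(E_0\mathcal Z_\omega\mathcal Z_{\omega'})^n .
\]

Two matchings contribute to $E_0\mathcal Z_\omega\mathcal Z_{\omega'}$ only if they cover the same rows $J$ and the same columns. Such a pair is described by an injection $q\mapsto r(q)$ on $J$ and a permutation $\varpi$ of $J$. Its contribution is
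\[
\prod_{q\in J}\upsilon^2\sum_\nu\omega_{q,r(q),\nu}\,\omega'_{\varpi(q),r(q),\nu}.
\]
Write $\preccurlyeq$ for coefficientwise domination of power series in the entries of $\omega,\omega'$. Dropping injectivity, and then decomposing $\varpi$ into cycles, we get
\begin{equation}\label{dom}
0\preccurlyeq E_0\mathcal Z_\omega\mathcal Z_{\omega'}\preccurlyeq\sum_J\sum_\varpi\prod_{q\in J}\Omega_{q\varpi(q)}\preccurlyeq\exp\Big(\sum_{j\ge1}\frac{\tr\Omega^j}j\Big).
\end{equation}
When all signs equal one, the last series converges to $(1-b^2)^{-1}$. Every monomial in independent signs has non-negative expectation, so \eqref{dom} may be raised to the power $n$ and integrated. Using $|\tr\Omega^j|\le\|\Omega\|_F^j$ for $j\ge2$, we obtain the two bounds
\begin{equation}\label{two}
E_0\mathcal L^2\le e^{2nb^2},\qquad E_0\mathcal L^2\le E\exp(n\tr\Omega+n\|\Omega\|_F^2).
\end{equation}

Suppose now that $n\le c(m\sqrt{k\log p}+\log p)/b^2$. If $\log p\ge m^2k$, the first bound gives $E_0\mathcal L^2\le p^{4c}$.

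Otherwise $n\le2cm\sqrt{k\log p}/b^2$, and $t_0:=nb^4/(m^2k)\le1/8$. Since $\tr\Omega$ is $\upsilon^2$ times a sum of $m^2k$ independent signs,
\[
Ee^{2n\tr\Omega}\le\exp\{2n^2b^4/(m^2k)\}\le p^{8c^2}.
\]
Given $\omega'$, the rows of $\Omega$ are independent, and each entry is $\upsilon^2$ times a sum of $mk$ independent signs. Jensen's inequality over the $m$ entries of a row gives
\[
Ee^{2n\|\Omega\|_F^2}\le(1-4t_0)^{-m/2}\le e^{4mt_0}\le e^{8c\sqrt{\log p}} .
\]
By \eqref{two} and the Cauchy--Schwarz inequality, $E_0\mathcal L^2\le p^{Cc}$ in both cases.

\emph{Conclusion.} Place the edge uniformly on one of $\lfloor p/2\rfloor$ disjoint pairs. Under the null law the corresponding likelihood ratios are independent with mean one. So the mixture has $\chi^2$-divergence at most $(p^{Cc}-1)/\lfloor p/2\rfloor$ from the null law. For small $c$ this is at most $1/9$ for all $p\ge2$, and the total variation distance is at most $1/6$. Any test of $\mathsf E=\emptyset$, and hence any estimator of $\mathsf E$, has maximal error probability at least $5/12$. \qed

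\subsection{Proofs of the corollaries and of Proposition \ref{lasso}}

\begin{proof}[Proof of Corollary \ref{cor1}]
For $\theta=R$ and $m=\lceil(R/(\delta b))^{1/\gamma}\rceil$ we have $\mathcal P_\gamma\subset\mathcal P$. Take $\ell=\log(3p)$. The first term of \eqref{nbound} then has the order stated in \eqref{nstar}. At that sample size $L\le C\ell\log(2/b)$, and $K\asymp b^{-\max(1,1/d)}$. Up to logarithms of $1/b$, the ratio of the second term to the first is at most
\[
s^2\sqrt\ell\;b^{2+1/(2d)}\big\{b^{-1-1/d}+b^{-\frac32\max(1,1/d)}\big\}.
\]
Both resulting powers of $b$ are positive because $d>1/2$. So the ratio tends to zero if $a$ is small. For $\gamma\ge1/2$ and $a<1/d$, the term $m^2L$ is negligible as well.

Under the hypothesis of the last assertion we have $d>1$ and $K\asymp1/b$. Up to logarithms of $1/b$, the second term of \eqref{nbound} is then at most $\ell\, b^{-1-1/\gamma}(b^{-1/d}+b^{-1/(2\beta)})$, which is $o(\ell/b^2)$.

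For the lower bound, apply Theorem \ref{lower} with $R/2$ in place of $R$ and $m=\lfloor(R/(2b))^{1/\gamma}\rfloor$. The laws used there belong to $\mathcal P_\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For $b\asymp b_n$ and $\ell=\log(3p)$ we have $k\asymp(mn/\sqrt\ell)^{2/(4d+1)}$ and $m\sqrt{k\ell}/b^2\asymp n$, while $\ell/b^2=o(n)$. Up to a factor $n^{o(1)}$, the second term of \eqref{nbound} is at most
\[
mk/b+mk^{3/2}+m(m^{1/d}/b)^{3/2}.
\]
The first two summands are polynomially smaller than $n$ if $\alpha<(2d-1)/(2d+2)$. The third is so if $\alpha<2d(d+1)/(2d^2+11d+3)$. Now apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lasso}]
Here $1/\rho\ge\sqrt m$, and $\vartheta<3/2$. So $\rho^{-\vartheta}\log(2m/\rho)\le C\rho^{-3/2}$, and Proposition \ref{scores} applies.

Define $B$ as before, but now put $w=Y-\sum_{j\in N}B_j^\top Z_j$, so that $\bY=\bZ B+\bW$. Write $w=\epsilon^*+w'$, where $\epsilon^*$ is the error vector in \eqref{trunc}. It is uncorrelated with every $Z_j^*$, and $\tr\cov(\epsilon^*)\le m$. By (T3) and \eqref{features},
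\[
\{\tr\cov(w')\}^{1/2}\le C(\sqrt m\rho+\sqrt sRk^{-d}+\sqrt sk\rho),\qquad\|\cov(Z_j,\epsilon^*)\|_F\le Ck\rho\sqrt m .
\]
Both quantities are at most $C\delta b/\sqrt s$. Combine this with \eqref{features}, \eqref{gram}, \eqref{cross} and $sb^2\le\theta^2$. With $\hat\Gamma=\bZ^\top\bZ$, we obtain with high probability
\[
\max_{j,l}\|\hat\Gamma_{jl}-\Gamma^*_{jl}\|_\op\le C\delta/s,\qquad\max_j\|\bZ_j^\top\bW\|_F\le C\delta b/\sqrt s\le\eta\lambda/8,
\]
if $\delta$ is small. If $N=\emptyset$, the second bound shows that the minimizer is zero.

Otherwise $\Lambda_{\min}(\hat\Gamma_{NN})\ge C_{\min}/2$. Put $\Upsilon_j=\Gamma^*_{jN}(\Gamma^*_{NN})^{-1}$. The identity
\[
\hat\Gamma_{jN}\hat\Gamma_{NN}^{-1}-\Upsilon_j=\{\hat\Gamma_{jN}-\Gamma^*_{jN}-\Upsilon_j(\hat\Gamma_{NN}-\Gamma^*_{NN})\}\hat\Gamma_{NN}^{-1}
\]
shows that $\|\hat\Gamma_{jN}\hat\Gamma_{NN}^{-1}\|_\op\le(1-\eta/2)/\sqrt{|N|}$ for $j\notin N$.

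We conclude with the primal-dual witness argument of Wainwright (2009). The minimizer restricted to $N$ satisfies
\[
\hat B_N-B_N=\hat\Gamma_{NN}^{-1}(\bZ_N^\top\bW-\lambda z_N),\qquad\max_{j\in N}\|z_j\|_F\le1 .
\]
Thus $\|\hat B_N-B_N\|_F\le C\sqrt s\lambda$. This is less than $\min_{j\in N}\|B_j\|_F$ if the constant in $\lambda$ is small. For $j\notin N$,
\[
\|\bZ_j^\top(\bY-\bZ_N\hat B_N)\|_F\le\eta\lambda/8+(1-\eta/2)(1+\eta/8)\lambda<\lambda .
\]
So the restricted solution is the unique global minimizer, and its support is $N$.
\end{proof}

\end{document}
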